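# Stable Online Control of Every Stabilizable Family of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online controller for a linear time-varying (LTV) system learns the matrices $(A_t,B_t)$ only at time $t$. The COCO-LQ controller of Qu et al. (2021) is input-to-state stable (ISS) in this setting if a semidefinite program is always feasible, which forces one prescribed ellipsoid to contract. We replace this condition by a necessary and sufficient one. A single controller, told nothing about the family from which the matrices are drawn, is ISS whenever some controller that knows the family can stabilize it. We also determine the price of not knowing the family. If an unknown norm on $\mathbb R^d$ with condition number $\kappa$ can be contracted at rate $\rho$, the least overshoot compatible with decay rate $\rho e^{\delta}$ is $\exp\Theta_d(\log\kappa+\delta^{-(d-3)/2})$ for $d\ge4$, and $\kappa^{\Theta(1)}$ for $d=2$. It is doubly exponential in $d$, and $H$-step predictions replace $\delta$ by $H\delta$. For $d=3$, a gap of order $\log^2(1/\delta)$ remains in the exponent.

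## 1. Introduction

In many plants the current dynamics can be measured, but their future evolution cannot be forecast. Power grids with fluctuating inertia are one example. Stabilizing each frozen model is then insufficient, since a product of stable matrices can be unstable.

Qu et al. (2021) addressed this problem with COCO-LQ, which adds a covariance constraint to the semidefinite program (SDP) of linear quadratic control. Their main theorem gives ISS under arbitrarily fast variation, provided that the SDP with a parameter $\alpha<1/2$ is always feasible. They ask how this condition can be relaxed. They also show that some condition is needed, by exhibiting an adversary that defeats every deterministic online controller.

Between these two results lie all the families of systems that could be stabilized if they were known in advance. This leads to the question we study:

> *Can one online controller stabilize every such family, and how large a transient must it accept?*

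**Contributions.** We propose MINkowski Tree (MINT) control, which learns a Lyapunov norm while it runs.

- A version of MINT that needs no prior information is ISS on every family that any online controller can stabilize (Theorem 2). It coincides with COCO-LQ whenever the hypothesis of Qu et al. holds, so it strictly extends their main theorem.
- We bound the overshoot of MINT (Theorem 1) and prove a lower bound for all controllers (Theorem 3). The logarithms of the two bounds agree up to a constant factor in each dimension $d\ne3$.
- We determine how much predictions help, to the same accuracy (Theorem 4), and we allow errors in the observed matrices (Theorem 5).

These results describe what is achievable with the available information. MINT is not computationally efficient, and we report no experiments.

**Related work.** We draw on three lines of research.

*Online control of LTV systems.* The closest result is that of Qu et al. (2021). Yu et al. (2023) treat the harder case of unobserved matrices, with a state bound that depends exponentially on their total variation. The regret bounds of Minasyan et al. (2021) presuppose stability. Switching control selects online from a given finite pool of controllers (Li et al., 2023; Sun and Jadbabaie, 2026). Discretizing all norms to accuracy $\delta$ gives a pool of size $\exp\Theta(\delta^{-(d-1)/2})$, so even an overshoot polynomial in the pool size would miss the optimal exponent.

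*Known families.* When the family is known, stabilizability under arbitrary switching is characterized by a Lyapunov norm (Blanchini et al., 2007; Hu et al., 2024; see also Alves Lima et al., 2026). Proposition 1 below is a version of this known fact. The controllers in these works are computed from the whole family.

*Techniques.* Controlling with a slowly moving hypothesis that fits all past data is an idea from Ho et al. (2021). Our recursive weights adapt the gluing of unfair metrical task systems on trees (Bartal et al., 1997; Bubeck et al., 2019). Covering and cap-packing arguments for convex bodies go back to Dudley (1974) and Bronshtein (1976), and we use a covering theorem of Arya et al. (2024). Restarting with larger parameters is the standard doubling trick.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, where $d\ge2$. A *body* is a compact convex set $K=-K$ with nonempty interior. It has a norm $\|x\|_K=\min\{r\ge0:x\in rK\}$ and a support function $h_K(y)=\max_{x\in K}\langle x,y\rangle$. Sums of sets are Minkowski sums, so $h_{K+L}=h_K+h_L$. An *average* of bodies is a sum $\sum_i\pi_iK_i$ with $\pi$ a probability vector. We compare bodies in the metric
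$$D(K,L)=\min\{r\ge0:\ e^{-r}K\subseteq L\subseteq e^rK\}.$$

## 2. Model & Background

The state $x_t\in\mathbb R^d$ evolves as
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t\ge1.$$
An *online controller* chooses $u_t$ from the states and pairs $(A_s,B_s)$ seen up to and including time $t$. The pairs and the disturbances $w_t$ are arbitrary. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$ with $Q,R\succ0$.

**Stability.** We prove ISS in the following explicit form.

**Definition 1.** The closed loop is *$(\Gamma,\lambda)$-ISS*, with overshoot $\Gamma\ge1$ and rate $\lambda\in(0,1)$, if every trajectory satisfies, for all $t\ge t_0\ge1$,
$$\|x_t\|\le\Gamma\Big(\lambda^{t-t_0}\|x_{t_0}\|+\sum_{s=t_0}^{t-1}\lambda^{t-1-s}\|w_s\|\Big).\tag{1}$$

We ask much less of a controller that knows the family.

**Definition 2.** A set $\mathcal S$ of pairs is *online stabilizable* if there are a deterministic online controller and numbers $\beta_t\to0$ such that $\|x_t\|\le\beta_t$ for every sequence of pairs in $\mathcal S$, whenever $\|x_1\|\le1$ and $w\equiv0$.

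This controller may be nonlinear, have memory and depend on $\mathcal S$. The set $\mathcal S$ may be infinite or unbounded.

**Certificates.** A body $K$ is *$(\rho,g)$-contractive* for $(A,B)$ if every $x\in K$ admits an input with $\|u\|\le g$ and $Ax+Bu\in\rho K$. The value $g=\infty$ means that inputs are unconstrained. Linearity gives two facts:

- **(F1)** An average of $(\rho,g)$-contractive bodies is $(\rho,g)$-contractive.
- **(F2)** If $K$ is $(\rho,g)$-contractive and $D(K,L)\le\epsilon$, then $L$ is $(e^{2\epsilon}\rho,e^{\epsilon}g)$-contractive.

**Definition 3.** For $\rho\in(0,1)$, a *$(\kappa,\rho,g)$-certificate* for a set or sequence of pairs is a body $K$ with $\mathbb B\subseteq K\subseteq\kappa\mathbb B$ that is $(\rho,g)$-contractive for all of them.

**Proposition 1.** *Every online stabilizable set has a $(\kappa,\rho,\infty)$-certificate for some $\kappa<\infty$ and $\rho<1$.*

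A proof is included in Appendix B.

**COCO-LQ.** Given $W\succ0$ and $\alpha\in(0,1)$, COCO-LQ minimizes $\operatorname{Tr}(Q\Sigma_{xx})+\operatorname{Tr}(R\Sigma_{uu})$ over $\Sigma\succeq0$ subject to
$$[A_t\ B_t]\,\Sigma\,[A_t\ B_t]^\top=\Sigma_{xx}-W\preceq\alpha\Sigma_{xx}.$$
It then plays $u_t=\Sigma_{xu}^\top\Sigma_{xx}^{-1}x_t$. Let $M_t$ be the closed-loop matrix. The constraints give $W\preceq\Sigma_{xx}\preceq W/(1-\alpha)$, and a Schur complement gives $M_t\Sigma_{xx}M_t^\top\preceq\alpha\Sigma_{xx}$. Hence
$$M_tWM_t^\top\preceq\tfrac{\alpha}{1-\alpha}W.\tag{2}$$
So for $\alpha<1/2$, and as long as the SDP is feasible, (1) holds with $\Gamma=(\|W\|\|W^{-1}\|)^{1/2}$ and $\lambda=\sqrt{\alpha/(1-\alpha)}$. This is the main theorem of Qu et al., up to the form of the constants. In particular, its hypothesis makes a multiple of the known ellipsoid $W^{1/2}\mathbb B$ a certificate.

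## 3. Two Naive Approaches

One might try to widen the theorem by raising $\alpha$ or by tuning $W$. Neither reaches all stabilizable families.

**Example 1 (raising $\alpha$).** Let $W=I_2$ and $B_t=0$, and let $A_t$ alternate between $e_1e_2^\top$ and $e_2e_1^\top$. The SDP is feasible for every $\alpha\ge1/2$, with $\Sigma_{xx}=\operatorname{diag}(2,1)$ and $\operatorname{diag}(1,2)$ respectively. Yet $x_1=e_2$ and $w\equiv0$ give $\|x_t\|=1$ for all $t$. The threshold $1/2$ is therefore sharp.

**Example 2 (tuning $W$).** Let $\mathcal S=\{(A,0),(A',0),(2I,I)\}$, with matrices based on Ando and Shih (1998):
$$A=\rho\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad A'=\rho\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad\rho=0.9.$$
The square $[-1,1]^2$ is a certificate. Suppose that $AWA^\top\preceq W$ and $A'WA'^\top\preceq W$ for some $W\succ0$. Testing these on $(1,1)$ and $(1,-1)$ respectively and adding gives $4\rho^2\operatorname{Tr}W\le2\operatorname{Tr}W$, which is false. By (2), no $W$ and $\alpha<1/2$ make the SDP feasible on all of $\mathcal S$.

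A controller for all stabilizable families must therefore go beyond ellipsoids.

## 4. Main Result

Section 4.1 describes MINT and Section 4.2 gives its guarantees. Section 4.3 shows that they are optimal. Sections 4.4 and 4.5 treat predictions and estimation error. The proofs are in the appendices.

### 4.1 MINkowski Tree (MINT) Control

MINT keeps a finite list of candidate certificates and deletes those refuted by the observed pairs. By (F1), any average of the survivors is contractive for the current pair. The difficulty is to choose the weights so that this average changes little in total. For this purpose we arrange the candidates by scale.

Call a finite set of bodies an *$\epsilon$-net* of another set of bodies if each member of either set is within $D$-distance $\epsilon$ of a member of the other.

**Lemma 1.** *There is an absolute constant $C_0$ such that:*

*(a) The bodies $L$ with $\mathbb B\subseteq L\subseteq\kappa\mathbb B$ have a $\frac18$-net of at most $\kappa^{d^2}\exp(C_0^d)$ polytopes.*

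*(b) For any body $K$ and $0<\epsilon\le\frac18$, the bodies $L$ with $D(K,L)\le\epsilon$ have an $\frac\epsilon2$-net of at most $\exp(C_0^d\epsilon^{-(d-1)/2})$ polytopes.*

Fix $\delta\in(0,1]$, and put $\epsilon_j=2^{-j-3}$ and $J=\lceil\log_2(2/\delta)\rceil$. We build a forest whose nodes $v$ carry polytopes $K_v$. The roots, at level $0$, form the net in (a). The children of a node $v$ at level $j<J$ form the net in (b) for $K_v$ and $\epsilon_j$. The nodes at level $J$ are the leaves. Set
$$\Lambda=\sum_{j<J}\epsilon_j^{(3-d)/4},\qquad\omega_j=\frac{\epsilon_j^{(3-d)/4}}{\Lambda},\qquad\eta_j=\frac{\omega_j}{6\epsilon_j}.$$
A node is *live* if its subtree contains a leaf that has not been deleted.

**Algorithm 1: MINT.** The parameters are $\kappa,\rho,g,\delta$, and $\lambda=\rho e^\delta$. At each time $t$:

1. **Receive** $x_t$ and $(A_t,B_t)$. Delete every leaf that is not $(\lambda,2g)$-contractive for $(A_t,B_t)$.
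2. **Average within each tree.** At live leaves set $Z_v=K_v$ and $\Phi_v=0$. At a live node $v$ of level $j<J$, summing over its live children $c$, set
$$S_v=\sum_ce^{\eta_j\Phi_c},\qquad Z_v=\sum_c\frac{e^{\eta_j\Phi_c}}{S_v}Z_c,\qquad\Phi_v=\frac{e^{6\epsilon_j}(1+\omega_j)}{\eta_j}\log S_v.$$
3. **Average the trees.** Summing over the live roots $r$, set $P_t=\sum_re^{\Phi_r}Z_r\big/\sum_re^{\Phi_r}$.
4. **Play** the input that minimizes $u^\top Ru$ subject to
$$\|A_tx_t+B_tu\|_{P_t}\le\lambda\|x_t\|_{P_t},\qquad\|u\|\le2g\|x_t\|_{P_t}.\tag{3}$$

The potential $\Phi_v$ bounds how much $Z_v$ can still shrink while $v$ is live. Our proofs use only (3), so the objective in step 4 can be changed freely.

### 4.2 Stability

Define $\psi_2(\delta)=1$, $\psi_3(\delta)=\log^2(e/\delta)$, and $\psi_d(\delta)=\delta^{-(d-3)/2}$ for $d\ge4$. For a sufficiently large absolute constant $C$, let
$$\Gamma_d(\kappa,\delta)=\kappa^{7d^3}\exp\big(C^d\psi_d(\delta)\big).$$

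**Theorem 1.** *Let $0<\delta\le1$ and $\lambda=\rho e^\delta<1$. If the sequence $(A_t,B_t)$ has a $(\kappa,\rho,g)$-certificate, then MINT is well defined at all times and is $(\Gamma_d(\kappa,\delta),\lambda)$-ISS. For finite $g$, its inputs satisfy $\|u_t\|\le4g\|x_t\|$. Moreover, (1) holds with $\Gamma=4\kappa$ for all $t_0$ beyond a finite time that depends only on the sequence.*

By the last statement, the large overshoot does not affect the long-run cost. For a fixed sequence, finite $g$ and $w_t\sim\mathcal N(0,W)$, Minkowski's inequality in (1) bounds the long-run average expected cost by
$$16\kappa^2\big(\|Q\|+16g^2\|R\|\big)\operatorname{Tr}(W)/(1-\lambda)^2.$$

The theorem rests on the following bound for the total change of $P_t$.

**Lemma 2.** *Let leaves be deleted in any manner. Over the times at which a live leaf remains, there are numbers $m_t\ge0$ such that*
$$P_t\subseteq e^{m_t}P_{t+1}\qquad\text{and}\qquad4\kappa\exp\Big(\sum_tm_t\Big)\le\Gamma_d(\kappa,\delta).$$

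Restarts remove the need to know $\kappa$ and $\rho$.

**Algorithm 2: Universal MINT.** Fix any $W\succ0$ and $\alpha\in(0,1/2)$.

- In stage $0$, run COCO-LQ until its SDP is infeasible.
- In stage $k=1,2,\dots$, run a fresh copy of MINT until no leaf is live, with $g=\infty$ and
$$\delta_k=2^{-k},\qquad\rho_k=e^{-2\delta_k},\qquad\kappa_k=e^{k+\psi_d(\delta_k)}.$$

The pair that ends a stage is handed to the next stage before any input is played.

**Theorem 2.** *For a set $\mathcal S$ of pairs, the following are equivalent:*

1. *$\mathcal S$ is online stabilizable.*
2. *$\mathcal S$ has a $(\kappa,\rho,\infty)$-certificate for some $\kappa<\infty$ and $\rho<1$.*
3. *There are $\Gamma$ and $\lambda<1$ such that Universal MINT is $(\Gamma,\lambda)$-ISS on every sequence in $\mathcal S$.*

*For $d\ge4$ one can take*
$$\log\frac{\Gamma}{1-\lambda}=O\big(\log\kappa+(1-\rho)^{-(d-3)/2}\big),\tag{4}$$
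*where the implied constant depends only on $d$, $W$ and $\alpha$.*

Under the hypothesis of Qu et al., stage $0$ never ends and their guarantee is retained. Example 2 shows that Theorem 2 covers strictly more families. By the equivalence, no online controller covers more than Universal MINT does.

### 4.3 Optimality of the Overshoot

A controller has *$H$-step predictions* if at time $t$ it sees the pairs up to time $t+H-1$. Online controllers are the case $H=1$.

**Theorem 3.** *Let $\rho\in(0,1)$ and $0<H\delta\le1/128$. Consider any controller with $H$-step predictions, possibly randomized. There is a single-input sequence with $\|A_t\|\le2$, $\|B_t\|\le1$ and a $(2,\rho,1)$-certificate such that, for $w\equiv0$, some unit vector $x_1$ and some time $t$,*
$$\mathbb E\|x_t\|\ge\exp\Big(\tfrac1{64}(32H\delta)^{-(d-3)/2}\Big)\,(\rho e^\delta)^{t-1}.$$

Dependence on $\kappa$ is also unavoidable. The pair $(\rho\kappa e_1e_2^\top,0)$ has the certificate $\operatorname{conv}(\mathbb B\cup\{\pm\kappa e_1\})$, and it maps $e_2$ to a vector of norm $\rho\kappa$. This forces $\Gamma\ge\kappa e^{-\delta}$.

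Let $\Gamma^*$ be the infimum of the overshoots that an online controller can guarantee, at rate $\rho e^\delta<1$, on all sequences with a $(\kappa,\rho,g)$-certificate. Combining these lower bounds with Theorem 1 gives the following.

**Corollary 1.** *Let $\kappa\ge2$, $g\ge1$ and $\delta\le1/128$. For every $d\ne3$,*
$$\log\Gamma^*=\Theta_d\big(\log\kappa+\psi_d(\delta)\big).$$
*For $d=3$, we have $\log\kappa-\delta\le\log\Gamma^*\le O(\log\kappa+\log^2(1/\delta))$. For fixed $\kappa$ and $\delta$, we have $\log\log\Gamma^*=\Theta(d)$ as $d\to\infty$.*

A controller that knows the certificate has overshoot at most $\kappa$, so the remainder is the price of learning it. Taking $H=1$ and $\delta=\log(1/\rho)$ in Theorem 3 shows that (4) also has the optimal order as $\rho\to1$.

### 4.4 The Value of Predictions

Theorem 3 allows predictions to help only through the product $H\delta$. That improvement is attainable.

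**Theorem 4.** *Under the hypotheses of Theorem 1, let $H\delta\le1/2$. There is a controller with $H$-step predictions, depending only on $\kappa,\rho,g,\delta$ and $H$, that is $(\Gamma_d(\kappa,H\delta),\rho e^\delta)$-ISS.*

Thus Corollary 1 holds for $H$-step predictions with $H\delta$ in place of $\delta$ in its bounds, as long as $H\delta\le1/128$. The prediction theorem of Qu et al. assumes $H$-step controllability, which neither implies nor follows from the existence of a certificate.

### 4.5 Inexact System Matrices

The model error that MINT tolerates does not deteriorate with its overshoot.

**Theorem 5.** *Suppose that $(A_t,B_t)$ has a $(\kappa,\rho,g)$-certificate with $g<\infty$, and that $\|\hat A_t-A_t\|\le\zeta$ and $\|\hat B_t-B_t\|\le\zeta$ for all $t$. For $0<\delta\le1$, put*
$$\hat\rho=\rho+\zeta(\kappa+g),\qquad\lambda'=\hat\rho e^\delta+4\zeta(\kappa+g).$$
*If $\lambda'<1$, then MINT run on $(\hat A_t,\hat B_t)$ with parameters $\kappa,\hat\rho,g,\delta$ makes the true system $(\Gamma_d(\kappa,\delta),\lambda')$-ISS.*

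## 5. Conclusion

One online controller stabilizes every family of linear systems that can be stabilized under arbitrary variation. Not knowing the family costs a transient that is doubly exponential in the dimension, and we have found the order of its logarithm for all $d\ne3$. Three questions remain open: the exact order for $d=3$, the classes of norms that admit efficient algorithms, and whether the same overshoot is compatible with an optimal LQ cost.

## Appendix A. Proof of Theorem 1

We prove the two lemmas and then deduce ISS.

### A.1 Proof of Lemma 1

We use two standard facts about a body $L$ and a number $\tau\in(0,1)$.

- By a volume comparison, $L$ contains a set of at most $(1+2/\tau)^d$ points that is $\tau$-dense in $L$ for $\|\cdot\|_L$.
- If a finite set $X\subseteq(1+\tau)L$ satisfies $L\subseteq X+\tau L$, then $(1-\tau)L\subseteq\operatorname{conv}(\pm X)\subseteq(1+\tau)L$. This follows by comparing support functions.

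In both parts we associate a polytope with each $L$ and count the possible outcomes. The polytopes that occur form the net.

**Part (a).** Fix a set $N$ of at most $(81\kappa)^d$ points that is $\frac1{40}$-dense in $\kappa\mathbb B$ for the Euclidean norm. Given $L$, let $X=N\cap\frac{41}{40}L$ and $L'=\operatorname{conv}(\pm X)$. Since $\mathbb B\subseteq L$, we have $\frac{39}{40}L\subseteq L'\subseteq\frac{41}{40}L$.

Let $T$ maximize $|\det T|$ among $d\times d$ matrices with columns in $X$. Cramer's rule gives $L'\subseteq T[-1,1]^d$, and clearly $\|Tz\|_{L'}\le\|z\|_1$. Choose a list of $81^d$ points, with repetitions allowed, that is $\frac1{40}$-dense in $L'$ for $\|\cdot\|_{L'}$. Round each point to the grid
$$T\big([-1,1]^d\cap(40d)^{-1}\mathbb Z^d\big).$$
This moves it by at most $\frac1{40}$ in $\|\cdot\|_{L'}$. The symmetric convex hull $L''$ of the rounded points therefore satisfies $\frac{19}{20}L'\subseteq L''\subseteq\frac{21}{20}L'$, and
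$$D(L,L'')\le\log\tfrac{40}{39}+\log\tfrac{20}{19}<\tfrac18.$$
There are at most $(81\kappa)^{d^2}$ choices of $T$, and at most $(80d+1)^{d\,81^d}$ rounded lists for each. This proves (a).

**Part (b).** We use the following result, stated here for symmetric bodies.

> **Covering theorem (Arya et al., 2024).** There is an absolute constant $C_1$ such that, for $0<\epsilon\le1$, every body $\bar K\subset\mathbb R^d$ is covered by at most $C_1^d\epsilon^{-(d-1)/2}$ sets $o_i+U_i$, where each $U_i$ is a body and $o_i+2U_i\subseteq(1+\epsilon)\bar K$.

Apply it to $\bar K=e^\epsilon K$. In each $o_i+U_i$ choose at most $33^d$ points that are $\frac1{16}$-dense for $\|\cdot\|_{U_i}$. Let $X$ be the set of all these points.

Suppose $D(K,L)\le\epsilon$. Then $L\subseteq\bar K$ and $(1+\epsilon)\bar K\subseteq e^{3\epsilon}L\subseteq(1+4\epsilon)L$. Each $x\in L$ lies in some $o_i+U_i$. So there is $z\in U_i$ with
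$$x':=x+z/16\in X,\qquad x\pm z\in o_i+2U_i\subseteq(1+4\epsilon)L.$$
It follows that $x'=\frac{15}{16}x+\frac1{16}(x+z)\in(1+\frac\epsilon4)L$.

Given a direction $y$, choose $x\in L$ with $\langle x,y\rangle=h_L(y)$. The inclusion for $x-z$ gives $\langle z,y\rangle\ge-4\epsilon h_L(y)$, and hence $\langle x',y\rangle\ge(1-\frac\epsilon4)h_L(y)$.

Thus the symmetric convex hull of $X\cap(1+\frac\epsilon4)L$ lies between $(1-\frac\epsilon4)L$ and $(1+\frac\epsilon4)L$, so it is within distance $\epsilon/2$ of $L$. There are at most $2^{|X|}$ such hulls, and $|X|\le(33C_1)^d\epsilon^{-(d-1)/2}$. ∎

### A.2 Proof of Lemma 2

A child of a level-$j$ node is within distance $\frac32\epsilon_j$ of it. Summing over levels gives:

- **(T1)** If $v$ has level $j$, then every leaf below $v$ is within distance $3\epsilon_j$ of $K_v$. So is every average of such leaves, including $Z_v$.
- **(T2)** Every $K_v$, and hence $P_t$, lies between $\frac12\mathbb B$ and $2\kappa\mathbb B$. This holds because $e^{1/8+3/8}<2$.

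In Steps 1 and 3, unprimed and primed quantities refer to times $t$ and $t+1$.

**Step 1: change within a tree.** We claim that every node $v$ that is live at time $t+1$ satisfies
$$0\le\Phi_v'\le\Phi_v,\qquad Z_v\subseteq e^{\Phi_v-\Phi_v'}Z_v'.\tag{5}$$
This is trivial for leaves. Assume it for the children of a node $v$ at level $j$, and write $\epsilon=\epsilon_j$ and $\eta=\eta_j$. Then $1\le S_v'\le S_v$, which gives the first part of (5). Put $\ell=\log(S_v/S_v')$.

Let $\pi_c$ and $\pi_c'$ be the weights of the children in $Z_v$ and $Z_v'$, with $\pi_c'=0$ for children that have died. Since $\pi_c\ge e^{-\ell}\pi_c'$ for all $c$, the total variation distance between $\pi$ and $\pi'$ is at most $1-e^{-\ell}\le\ell$.

For surviving children put $\Delta_c=\Phi_c-\Phi_c'$. Jensen's inequality, with sums over these children, gives
$$\eta\sum_c\pi_c'\Delta_c\le\log\sum_c\pi_c'e^{\eta\Delta_c}\le\ell.$$

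Fix $y\ne0$, and let $h_c$ and $h_c'$ be the support functions of $Z_c$ and $Z_c'$ at $y$. By (T1), they all lie in $[a,e^{6\epsilon}a]$, where $a=e^{-3\epsilon}h_{K_v}(y)$. The induction hypothesis gives $h_c-h_c'\le(1-e^{-\Delta_c})h_c\le e^{6\epsilon}a\Delta_c$. Therefore
$$\begin{aligned}
h_{Z_v}(y)-h_{Z_v'}(y)&=\sum_c(\pi_c-\pi_c')h_c+\sum_{c\text{ surviving}}\pi_c'(h_c-h_c')\\
&\le a(e^{6\epsilon}-1)\ell+ae^{6\epsilon}\ell/\eta\\
&\le ae^{6\epsilon}(6\epsilon+1/\eta)\,\ell\;=\;a(\Phi_v-\Phi_v').
\end{aligned}$$
The last equality uses $6\epsilon\eta=\omega_j$. Since $a\le h_{Z_v'}(y)$, the inclusion in (5) follows.

**Step 2: size of the potentials.** Let $\bar\Phi_j$ be the largest value that $\Phi_v$ ever takes at level $j$, so that $\bar\Phi_J=0$. By Lemma 1(b),
$$\bar\Phi_j\le e^{6\epsilon_j+\omega_j}\Big(\bar\Phi_{j+1}+\frac{C_0^d\epsilon_j^{-(d-1)/2}}{\eta_j}\Big)=e^{6\epsilon_j+\omega_j}\Big(\bar\Phi_{j+1}+6C_0^d\Lambda\,\epsilon_j^{(3-d)/4}\Big).$$
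Because $\sum_{j<J}(6\epsilon_j+\omega_j)\le5/2$, we obtain $\bar\Phi_0\le6e^{5/2}C_0^d\Lambda^2$. The sum $\Lambda$ has three regimes.

- For $d=2$, it is bounded by a convergent geometric series.
- For $d=3$, it equals $J\le2\log(e/\delta)$.
- For $d\ge4$, its terms grow with ratio at least $2^{1/4}$ and $\epsilon_J\ge\delta/32$. Hence $\Lambda\le6(32/\delta)^{(d-3)/4}$.

In all cases $\bar\Phi_0\le C_2^d\psi_d(\delta)$ for an absolute constant $C_2$.

**Step 3: change across trees.** Different roots may be far apart, so here we use volume as the potential. Put $q_r=e^{\Phi_r}$ for live roots and $q_r=0$ for the others. Omitting terms of weight zero, define
$$Y=\sum_rq_rZ_r,\qquad E=\sum_rq_rK_r,\qquad G=\sum_r(q_r-q_r')K_r.$$
By (5), $q_r\ge q_r'$, and so $E=E'+G$. Choose $z\in G$ to maximize $\sigma=\|z\|_{E'}$. Then $G\subseteq\sigma E'$.

For a surviving root, (5) gives $q_r'(h_{Z_r}-h_{Z_r'})\le(q_r-q_r')h_{Z_r'}$. Together with (T1), this yields
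$$q_rh_{Z_r}-q_r'h_{Z_r'}\le(q_r-q_r')(h_{Z_r}+h_{Z_r'})\le2e^{3/8}(q_r-q_r')h_{K_r}.$$
For a root that dies, the same final bound follows from (T1) alone. Summing over the roots, and using $E'\subseteq e^{3/8}Y'$, we get
$$h_Y-h_{Y'}\le2e^{3/8}h_G\le2e^{3/4}\sigma h_{Y'}\le5\sigma h_{Y'}.$$
Since $\sum_rq_r\ge\sum_rq_r'$, it follows that $P_t\subseteq(1+\sigma)^5P_{t+1}$.

If $z\ne0$, every chord of $E'$ parallel to $z$ has length at most $2\|z\|/\sigma$. Adding the segment $[-z,z]\subseteq G$ lengthens each such chord by $2\|z\|$. By Fubini's theorem,
$$\operatorname{vol}(E)\ge(1+\sigma)\operatorname{vol}(E').$$
This is trivial if $z=0$. We may therefore take $m_t=5\log(\operatorname{vol}E/\operatorname{vol}E')$.

The sum of the $m_t$ telescopes. Let $N_0$ be the number of roots. By (T2), $\frac12\mathbb B\subseteq E\subseteq2\kappa N_0e^{\bar\Phi_0}\mathbb B$ whenever a live leaf remains. Hence
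$$\sum_tm_t\le5d\big(\log(4\kappa)+d^2\log\kappa+C_0^d+C_2^d\psi_d(\delta)\big).$$
The lemma follows because $1+5d+5d^3\le7d^3$ and $\psi_d(\delta)\ge1$. ∎

### A.3 From Lemma 2 to ISS

Let $K$ be a certificate. Following the nets from a root downward, we find a leaf within distance $\epsilon_J\le\delta/16$ of $K$. By (F2), this leaf is never deleted, so $P_t$ is always defined. By (F1), $P_t$ is $(\lambda,2g)$-contractive for $(A_t,B_t)$, so (3) is feasible by scaling.

By (3), (T2) and Lemma 2,
$$\|x_{t+1}\|_{P_t}\le\lambda\|x_t\|_{P_t}+2\|w_t\|,\qquad\|x_{t+1}\|_{P_{t+1}}\le e^{m_t}\|x_{t+1}\|_{P_t}.\tag{6}$$
Iterate (6), starting from $\|x_{t_0}\|_{P_{t_0}}\le2\|x_{t_0}\|$ and ending with $\|x_t\|\le2\kappa\|x_t\|_{P_{t-1}}$. This gives (1) with overshoot $4\kappa\exp(\sum_sm_s)\le\Gamma_d(\kappa,\delta)$. For later use, note that this derivation needs only a live leaf up to time $t-1$.

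The input bound follows from (3) and (T2). Finally, there are finitely many leaves, and their deletion depends only on the pairs. After the last deletion $m_t=0$, which gives the overshoot $4\kappa$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** Take $w\equiv0$, and choose $N\ge1$ with $\sqrt d\,\beta_{N+1}\le1/2$. Given $x_1=\sum_i\xi_ie_i$, simulate the stabilizing controller from each $e_i$, and play the combination of the simulated inputs with coefficients $\xi_i$. Then $\|x_t\|\le\sqrt d\,\beta_t\|x_1\|$. Restarting every $N$ steps gives
$$\|x_t\|\le\kappa\rho^{t-1}\|x_1\|,\qquad\rho=2^{-1/N},\quad\kappa=2\sqrt d\max_t\beta_t.$$

Let $K_0$ be the set of initial states from which some online controller keeps $\|x_t\|\le\kappa\rho^{t-1}$, for all $t$ and all sequences in $\mathcal S$. By superposition, $K_0$ is convex and symmetric. Also $\mathbb B\subseteq K_0\subseteq\kappa\mathbb B$.

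Let $x\in K_0$ and $(A,B)\in\mathcal S$, and let $u$ be the first input of such a controller when the first pair is $(A,B)$. Its continuation, scaled by $1/\rho$, shows that $(Ax+Bu)/\rho\in K_0$. Thus $AK_0\subseteq\rho K+\operatorname{Im}B$, where $K$ is the closure of $K_0$. The right side is closed, so it also contains $AK$. Hence $K$ is a certificate. ∎

**Proof of Theorem 2.** Proposition 1 shows that 1 implies 2, and 3 implies 1 by definition.

Assume 2, and let $k^*$ be the least $k\ge1$ with $\kappa_k\ge\kappa$ and $\rho_k\ge\rho$. By Theorem 1, stage $k^*$ never ends if it is reached. By (2) and Appendix A.3, each stage satisfies (1) with its own constants, from its first time up to and including the time at which it ends. Bounds of the form (1) on adjacent intervals compose by multiplying the overshoots and taking the larger rate. So 3 holds with
$$\Gamma=(\|W\|\|W^{-1}\|)^{1/2}\prod_{k=1}^{k^*}\Gamma_d(\kappa_k,\delta_k),\qquad\lambda=\max\Big\{\sqrt{\tfrac{\alpha}{1-\alpha}},\,e^{-\delta_{k^*}}\Big\}.$$

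For $d\ge4$, the numbers $\psi_d(\delta_k)=2^{k(d-3)/2}$ grow geometrically. Therefore $\log(\Gamma/(1-\lambda))=O(\psi_d(\delta_{k^*}))$. If $k^*=1$, this is $O(1)$. Otherwise the minimality of $k^*$ gives
$$\psi_d(\delta_{k^*-1})<\log\kappa\qquad\text{or}\qquad2\delta_{k^*-1}>\log(1/\rho)\ge1-\rho.$$
Either alternative implies (4). ∎

## Appendix C. Proof of Theorem 3

The certificate will be a ball with many small spikes. Each spike leans to one of two sides, and the controller must act before it learns which.

**The certificate.** Let $\theta=\sqrt{2H\delta}\le1/8$. Take a maximal set of unit vectors $a_0,\dots,a_n$ whose lines make pairwise angles of at least $4\theta$.

The unit vectors within angle $\varphi\le\pi/2$ of a given line have normalized measure $I(\sin\varphi)/I(1)$, where $I(s)=\int_0^sr^{d-2}(1-r^2)^{-1/2}dr$. Rescaling the variable gives $I(s)\le s^{d-1}I(1)$. By maximality, $n+1\ge(4\theta)^{-(d-1)}\ge2$, and so
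$$n\ge\tfrac12(32H\delta)^{-(d-1)/2}.\tag{7}$$

For $1\le k\le n$, fix a unit vector $b_k\perp a_k$. For signs $\sigma_k=\pm1$ to be chosen later, put $\phi_0=a_0$ and
$$\phi_k=a_k\cos\theta-\sigma_kb_k\sin\theta,\qquad v_k=\frac{a_k\cos\theta+\sigma_kb_k\sin\theta}{\cos2\theta}.$$
Let $K=\operatorname{conv}(\mathbb B\cup\{\pm v_1,\dots,\pm v_n\})$, so that $\mathbb B\subseteq K\subseteq2\mathbb B$.

We have $\langle\phi_k,v_k\rangle=1$. For $j\ne k$, the lines of $\phi_j$ and $v_k$ make an angle of at least $2\theta$, so $|\langle\phi_j,v_k\rangle|\le1$. As $\phi_j$ is a unit vector, it follows that $|\langle\phi_j,x\rangle|\le1$ for all $x\in K$ and all $j$.

**The sequence.** Let $t_k=1+(k-1)H$. For $1\le k\le n$ set
$$A_{t_k}=\frac{\rho\cos\theta}{\cos2\theta}\,a_k\phi_{k-1}^\top,\qquad B_{t_k}=b_k.$$
At all other times use the pair $(\rho I,0)$. The stated bounds on $\|A_t\|$ and $\|B_t\|$ hold.

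For $x\in K$, let $\xi=\langle\phi_{k-1},x\rangle\in[-1,1]$. The input $u=\rho\xi\sigma_k\sin\theta/\cos2\theta$ has $|u|\le1$ and gives $A_{t_k}x+B_{t_k}u=\rho\xi v_k\in\rho K$. So $K$ is a $(2,\rho,1)$-certificate for every choice of signs.

**The signs.** Start from $x_1=a_0$. The pairs visible at time $t_k$ depend only on $\sigma_1,\dots,\sigma_{k-1}$, and hence so does the law of $u_{t_k}$.

If $u_{t_k}$ is not integrable, then $\mathbb E\|x_{t_k+1}\|=\infty$, because $\langle b_k,x_{t_k+1}\rangle=u_{t_k}$, and we are done. Otherwise choose $\sigma_k$ with $\sigma_k\mathbb Eu_{t_k}\le0$. We have
$$\langle\phi_k,x_{t_{k+1}}\rangle=\rho^{H-1}\Big(\frac{\rho\cos^2\theta}{\cos2\theta}\langle\phi_{k-1},x_{t_k}\rangle-\sigma_ku_{t_k}\sin\theta\Big),$$
and $\cos^2\theta/\cos2\theta=(1-\tan^2\theta)^{-1}\ge e^{\theta^2}=e^{2H\delta}$. By induction from $\langle\phi_0,x_1\rangle=1$,
$$\mathbb E\|x_{1+nH}\|\ge\mathbb E\langle\phi_n,x_{1+nH}\rangle\ge(\rho e^{\delta})^{nH}e^{nH\delta}.$$
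By (7), $nH\delta\ge\frac1{64}(32H\delta)^{-(d-3)/2}$. ∎

## Appendix D. Proof of Theorem 4

Build the forest with $H\delta$ in place of $\delta$, and keep $\lambda=\rho e^\delta$. Divide time into blocks of length $H$.

For a block starting at time $t$, a *tube* for a leaf $v$ is a list of bodies $T_0,\dots,T_H$ with three properties:

- $T_0=T_H=K_v$.
- $\frac12\mathbb B\subseteq T_i\subseteq2\kappa\mathbb B$ for all $i$.
- For $i<H$, every $x\in T_i$ admits an input with $\|u\|\le2g$ and $A_{t+i}x+B_{t+i}u\in\lambda T_{i+1}$.

All pairs of the block are visible at time $t$. The controller deletes the leaves that have no tube, and selects a tube for each remaining leaf.

Some leaf $v$ is within distance $\epsilon\le H\delta/16$ of the certificate $K$. It always has the tube with $T_i=e^{\epsilon-i\delta}K$ for $0<i<H$. To see this, note that $K_v\subseteq e^\epsilon K$, that $e^{\epsilon-i\delta}K$ can be steered into $\lambda e^{\epsilon-(i+1)\delta}K$ with inputs of norm at most $2g$, and that $e^{\epsilon-H\delta}K\subseteq K_v$. The size constraints hold because $H\delta\le1/2$. So this leaf is never deleted.

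Steps 2 and 3 of MINT produce an average $P$ of the live leaves. Averaging their tubes with the same weights gives bodies $\bar T_0,\dots,\bar T_H$ with $\bar T_0=\bar T_H=P$. These inherit the other two tube properties by linearity. At time $t+i$, play an input with
$$\|A_{t+i}x_{t+i}+B_{t+i}u\|_{\bar T_{i+1}}\le\lambda\|x_{t+i}\|_{\bar T_i}.$$
Then $\|x_{t+i+1}\|_{\bar T_{i+1}}\le\lambda\|x_{t+i}\|_{\bar T_i}+2\|w_{t+i}\|$ within each block. Between blocks, the change in $P$ is bounded by Lemma 2 with parameter $H\delta$. Iterating as in Appendix A.3 gives the overshoot $\Gamma_d(\kappa,H\delta)$. ∎

## Appendix E. Proof of Theorem 5

Let $K$ be the certificate. For $x\in K$ and $\|u\|\le g$, replacing $(A_t,B_t)$ by $(\hat A_t,\hat B_t)$ changes the next state by a vector of norm at most $\zeta(\kappa+g)$. Since $\mathbb B\subseteq K$, the body $K$ is a $(\kappa,\hat\rho,g)$-certificate for the estimates. So MINT is well defined on them.

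By (3) and (T2), the true and estimated next states, before the disturbance is added, differ by a vector of norm at most $2\zeta(\kappa+g)\|x_t\|_{P_t}$. Its $P_t$-norm is at most twice that. Hence (6) holds with $\lambda'$ in place of $\lambda$, and the rest of Appendix A.3 applies unchanged. ∎
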